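# Recovering heterogeneous random hypergraphs from their graph projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We establish when the hyperedges of a random hypergraph with several hyperedge sizes can be recovered from its graph projection. Morgan and Guo (2026) gave a sufficient condition and conjectured that it is optimal for the largest size. We prove this conjecture. Moreover, away from two boundary cases, we determine the optimal risk for the two largest sizes up to an additive $o(1)$. We also determine the exact recovery threshold for the largest size when it is well separated from the others, which includes $D$-uniform hypergraphs with Erdős–Rényi noise for every $D\ge 6$. The lower bounds rest on a property of uniform random hypergraphs that may be useful elsewhere: above the recovery threshold, one can add a random hyperedge through a prescribed pair and omit that pair, and no test can detect the change.

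## 1 Introduction

Many networks record pairwise relations that are created by unobserved groups. Coauthors are linked by papers, and colleagues by projects. In a measurement model with independent latent causes, two observed variables are dependent only if they share a latent parent. In each case we see the *projection* of a hypergraph, and we would like to recover its hyperedges.

For random hypergraphs with a single hyperedge size, the recovery thresholds are known (Bresler et al., 2024, 2025). With several sizes, small groups act as noise, because they combine into cliques that imitate large groups. This noise is highly structured: each noise edge comes with the rest of its hyperedge. An estimator with unlimited computation might hope to decompose the noise and subtract it. This raises the following question:

> *When do hyperedges of one size hide those of another from every estimator?*

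Recovery with several sizes was posed as an open problem by Bresler et al. (2025, Section 3). Morgan and Guo (2026) proved a sufficient condition and listed three open problems: its conjectured optimality for the largest size, the thresholds for the other sizes, and exact recovery. Gong et al. (2025, Remark 2.5) also ask for a matching lower bound.

### 1.1 Contributions

1. We prove the conjecture of Morgan and Guo in full (Corollary 3.3).
2. We give a formula for the optimal risk that holds even inside the critical window (Theorem 3.2). Up to boundary cases it covers the two largest sizes of every model, and hence both sizes in every model with two sizes.
3. We determine the exact recovery threshold for the largest size $D$ when all other sizes are at most $(2D-5)/3$ (Theorem 3.4).
4. We show that above its own recovery threshold, a projected uniform hypergraph hides cliques as well as independent noise of the same density (Theorem 4.2 and Proposition 5.1).

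Thus we settle the first problem of Morgan and Guo and parts of the other two. Appendix A shows that the risk formula can fail for the third largest size.

### 1.2 Related work

**Uniform hypergraphs.** Bresler et al. (2024, 2025) study $d$-uniform hypergraphs of average degree $n^\delta$. The threshold for partial recovery is $\delta=\frac{d-1}{d+1}$, and for exact recovery it is $\min\{\frac{d-1}{d+1},\frac{2d-4}{2d-1}\}$. We reuse their covering estimates and their decomposition into bounded components. Practical reconstruction methods are given by Young et al. (2021) and Wang and Kleinberg (2024).

**Several sizes.** Gong et al. (2025) find the partial recovery threshold under independent edge noise, which covers the sizes $\{2,d\}$. Together with the uniform case, this gives the conjecture when a densest layer has size $2$ or is itself the largest. The case that remained is noise from hyperedges of intermediate size.

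**Latent variable models.** Markham and Grosse-Wentrup (2020) identify latent causes with cliques of a dependency graph. Jiang and Aragam (2023) study the obstruction caused by *imaginary subsets*, which look like the children of one latent variable but are not. We borrow their term.

**Techniques.** We use the entropy chain rule in random order, as in Radhakrishnan (1997), Linial and Luria (2013), and the area theorem of coding theory (Méasson et al., 2008). A coarser entropy comparison appears in Bresler et al. (2025, Section 2.4). We also use a signed identity between cliques of the kind found in integral design theory (Graver and Jurkat, 1973; Wilson, 1973).

## 2 Preliminaries

For a vertex set $K$, let $\partial K$ be its set of pairs. For a family $\mathcal A$ of sets, let $\partial\mathcal A=\bigcup_{K\in\mathcal A}\partial K$. We identify graphs with their edge sets. The *trace* of a hyperedge $Z$ on a set $W$ is $Z\cap W$.

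**Model.** Fix sizes $2\le d_1<\dots<d_k$ and exponents $\delta_1,\dots,\delta_k\in(0,1)$. The *layer* $\mathcal H_j$ contains each $d_j$-subset of $[n]$ with probability $p_j=n^{1-d_j+\delta_j+o(1)}$, and all choices are independent. We observe $G=\partial\mathcal H$, where $\mathcal H=\bigcup_j\mathcal H_j$. The parameters are known. Write
$$c_j=\binom{d_j}{2},\qquad \alpha_j=1-\delta_j,\qquad \alpha=\min_j\alpha_j,\qquad q_j=p_j\binom{n-2}{d_j-2}=n^{-\alpha_j+o(1)}.$$
We call $q_j$ the *density* of layer $j$, and we call layer $j$ *densest* if $\alpha_j=\alpha$. We often use the identity $\binom r2-1=(r-2)(r+1)/2$.

**Recovery.** The optimal risk for layer $j$ is
$$R_j=\min_{\widehat{\mathcal H}}\ \frac{\mathbb E\,|\widehat{\mathcal H}(G)\,\triangle\,\mathcal H_j|}{\mathbb E\,|\mathcal H_j|}.$$
The empty estimator shows that $R_j\le1$. *Exact recovery* means $\widehat{\mathcal H}(G)=\mathcal H_j$. Morgan and Guo (2026, Theorem 1.1) prove that $R_j\to0$ if $d_j\ge3$ and
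$$\alpha c_j>d_j-2+\alpha_j,\qquad\text{equivalently}\qquad \max_\ell\delta_\ell<\frac{d_j-2}{d_j}+\frac{2\delta_j}{d_j(d_j-1)}.\tag{1}$$

**Definition 2.1 (Imaginary clique).** A clique of $G$ is **imaginary** if it is contained in no hyperedge.

**Remark 2.2.** We write $Y\approx Y'$ if the total variation distance between the laws of $Y$ and $Y'$ tends to zero. This relation can be chained a bounded number of times, and it is preserved when the same randomized operation is applied to both sides. By symmetry, statements about a fixed finite set of vertices hold uniformly over its location.

## 3 Main results

Our goal is the following:

> *Given only $G$, how accurately can we recover $\mathcal H_j$?*

### 3.1 Saturated layers

**Definition 3.1 (Saturated layer).** Layer $\ell$ is **saturated** if $d_\ell=2$ or $\alpha_\ell<2/(d_\ell+1)$. The **noise level** $s_j$ is the sum of $q_\ell$ over all saturated layers $\ell$, omitting $\ell=j$ when $d_j=2$.

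For $d_\ell\ge3$, saturation means that the layer is above its own recovery threshold.

### 3.2 The optimal risk

**Theorem 3.2.** *Suppose that $d_j=2$ or $\alpha_j\ne2/(d_j+1)$, and that one of the following holds:*

*(a) $j=k$;*

*(b) $j<k$ and $\alpha>2/(d_{j+1}+1)$;*

*(c) every densest layer is saturated.*

*Then*
$$R_j=\min\Big\{1,\ \frac{s_j^{\,c_j}}{p_j}\Big\}+o(1),$$
*and a polynomial-time estimator attains this value.*

In other words, the saturated layers act like an Erdős–Rényi graph of density $s_j$, and the other layers have no effect on the limit. For $j=k-1$, either (b) or (c) holds unless $\alpha=2/(d_k+1)$.

The same bounds give the conjecture, with no excluded cases.

**Corollary 3.3.** *Let $d_j\ge3$, and suppose that some densest layer has size at most $d_j$, as is always the case for $j=k$. If the inequality (1) is strictly reversed, then $R_j\to1$.*

**Example 1.** Take sizes $(3,4)$ and $(\delta_1,\delta_2)=(0.6,0.3)$. The hyperedges of size $4$ would be exactly recoverable on their own, and there is no independent edge noise, so the earlier lower bounds do not apply. Corollary 3.3 gives $R_2\to1$.

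### 3.3 Exact recovery

**Theorem 3.4.** *Let $k\ge2$ and $D=d_k$, and assume $3d_{k-1}+5\le2D$. Put $\beta=\alpha_k$ and $\alpha'=\min_{\ell<k}\alpha_\ell$. If*
$$\beta>\frac2{D+1}\qquad\text{and}\qquad(D-1)\alpha'+\beta>3,\tag{2}$$
*then a polynomial-time estimator recovers $\mathcal H_k$ exactly with probability $1-o(1)$. If either inequality is strictly reversed, then every estimator succeeds with probability $o(1)$.*

In the original parameters, (2) reads $\delta_k<\frac{D-1}{D+1}$ and $\max_{\ell<k}\delta_\ell<\frac{D-3-\delta_k}{D-1}$.

The proofs have three parts:

1. Showing that saturated noise leaves no local signature (Section 4);
2. Comparing true and imaginary cliques (Section 5);
3. Identifying the configurations that obstruct exact recovery (Section 6).

## 4 Invisible fans

When imaginary cliques are common, each edge of a typical one comes from a different hyperedge. The remaining edges of those hyperedges are what might distinguish it from a true hyperedge.

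**Definition 4.1 (Fan).** A **$d$-fan** on a pair $e$ is the graph $\partial Z\setminus\{e\}$, where $Z$ is a uniformly random $d$-set containing $e$. For a finite multiset $\mu$ of pairs, $G\oplus\mu$ is the union of $G$ with one independent $d$-fan on each element of $\mu$.

**Theorem 4.2.** *Let $G$ be the projection of a single saturated layer of size $d$. Then $G\oplus\mu\approx G$ for every fixed $\mu$.*

The test is allowed to know $\mu$. For $d=2$ there is nothing to prove, since $2$-fans are empty. For $d\ge3$ the difficulty is that a single fan violates the divisibility conditions of an edge-disjoint union of $d$-cliques. We therefore reach it in stages. In the next two lemmas, $G$ is as in the theorem and $d\ge3$.

**Lemma 4.3.** *For a fixed $d$-set $K$, we have $G\oplus\partial K\approx G$.*

**Lemma 4.4.** *If $M$ and $M'$ are perfect matchings of the same six vertices, then $G\oplus M\approx G\oplus M'$.*

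Lemma 4.3 follows from an entropy calculation. It implies that adding a fan can be undone by adding more fans, and this cancellation gives Lemma 4.4. Finally, the projection does not record how often an edge is covered. We use Lemma 4.4 to trade a single fan for a rearrangement of doubly covered edges, which are too numerous to keep track of. The proofs are in Appendix B.

## 5 Imaginary cliques and the risk

By Theorem 4.2, an estimator that accepts a true hyperedge is about as likely to accept an imaginary clique made from saturated layers.

**Proposition 5.1.** *There is a sequence $\varepsilon=\varepsilon_n\to0$ such that, for every estimator and every $d_j$-set $K$,*
$$\mathbb P(K\in\widehat{\mathcal H}\setminus\mathcal H_j)\ \ge\ (1-\varepsilon)\,s_j^{\,c_j}\,\big(\mathbb P(K\in\widehat{\mathcal H}\mid K\in\mathcal H_j)-\varepsilon\big).\tag{3}$$
*Consequently, $R_j\ge\min\{1,s_j^{c_j}/p_j\}-o(1)$ for every layer of every model.*

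For the upper bound we use maximal cliques, or we first delete the edges that larger hyperedges could explain. Write $q=\sum_\ell q_\ell$ and $q_{\le j}=\sum_{\ell\le j}q_\ell$.

**Proposition 5.2.** *The following bounds are attained in polynomial time.*

*(i) If $d_j\ge3$, then $R_j\le\min\{1,q^{c_j}/p_j\}+o(1)$.*

*(ii) Let $j<k$ and $\alpha>2/(d_{j+1}+1)$. Then $R_j\le\min\{1,q_{\le j}^{c_j}/p_j\}+o(1)$ if $d_j\ge3$, and $R_j\to0$ if $d_j=2$.*

Part (i) is the argument of Morgan and Guo with the leading constant retained. Appendix C proves both propositions and deduces Theorem 3.2 and Corollary 3.3.

## 6 Obstructions to exact recovery

Suppose that noise joins an outside vertex to $D-1$ vertices of a hyperedge. This creates two $D$-cliques, and by Theorem 4.2 we cannot tell which is real. The configuration is a noisy analogue of the ambiguous graph of Bresler et al. (2024). We keep the notation $D=d_k$ and $\beta=\alpha_k$.

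**Proposition 6.1.** *Let $D\ge3$. Exact recovery of $\mathcal H_k$ has probability $o(1)$ if layer $k$ is saturated, or if some saturated layer $\ell<k$ satisfies $(D-1)\alpha_\ell+\beta<3$.*

The next inequality shows that no other ambiguity appears earlier.

**Lemma 6.2.** *Let $D\ge6$, $\frac2{D+1}<\beta\le\frac12$ and $\kappa>\frac{3-\beta}{2(D-1)}$. Let $\mathcal A,\mathcal B$ be disjoint families of $D$-sets that together span $v\ge1$ vertices. Then*
$$\frac{D-2+\beta}{2}\,\big(|\mathcal A|+|\mathcal B|\big)+\kappa\,|\partial\mathcal A\,\triangle\,\partial\mathcal B|>v.$$

Appendix D proves these statements and Theorem 3.4.

## 7 Conclusion

A saturated layer hides other hyperedges as effectively as independent noise. This proves the conjecture of Morgan and Guo and yields the risk formula and the exact recovery threshold above. Apart from boundary cases, two questions remain open: the risk of smaller layers beneath a dense unsaturated layer, and exact recovery when the sizes are close together.

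## A Discussion of assumptions

**Example 2 (Theorem 4.2 needs saturation).** Take $d=3$ and $\alpha>1/2$. With high probability two fixed vertices have no common neighbor in $G$. A fan on them always creates one.

**Example 3 (Theorem 3.2 needs one of (a)–(c)).** Take sizes $(2,3,20)$ and $(\alpha_1,\alpha_2,\alpha_3)=(0.9,0.6,0.1)$. Layers 2 and 3 are unsaturated, so $s_1=0$. We show that nevertheless $R_1\to1$.

Fix a pair $uv$, and let $S$ be the set of common neighbors of $u$ and $v$ in $\partial\mathcal H_3$. The hyperedges containing exactly one of $u,v$ give independent neighborhoods. These are uniform given their sizes, which are $n^{0.9+o(1)}$ with high probability. Hence $|S|\ge n^{3/4}$ with high probability.

Reveal all hyperedge indicators except those of $uv$ and of the triples $uvx$ with $x\in S$. The graph depends on the hidden indicators only through their logical OR. If $|S|\ge n^{3/4}$, this OR has probability at least $n^{-0.85-o(1)}\gg p_1$, so the posterior probability of $uv\in\mathcal H_1$ is $o(1)$. The optimal estimator then rejects $uv$. Since $S$ is independent of $\mathcal H_1$, its error probability is at least $(1-o(1))p_1$.

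## B Proofs for Section 4

Here there is a single saturated layer of size $d\ge3$, and we drop the layer index. We have
$$\Lambda:=q^c/p\asymp\big(nq^{(d+1)/2}\big)^{d-2}\to\infty,\qquad nq^2\to\infty,\qquad q\log n\to0.$$
Lemmas E.1–E.3 are elementary and are proved independently in Appendix E.

### B.1 Proof of Lemma 4.3

Let $X=(X_Z)$ be the hyperedge indicators. Let $\operatorname{Ent}$ denote entropy in nats. The binary entropy $h$ satisfies $x\log(e/x)-x^2\le h(x)\le x\log(e/x)$.

*Step 1: total entropy.* The graph $G$ is a function of $X$, and each pair is an edge with probability at most $q$. Since $\binom n2q=c\binom ndp$,
$$\operatorname{Ent}(X\mid G)\ge\binom ndh(p)-\binom n2q\log\frac eq\ge\binom nd\,p\,(1+\log\Lambda-c-p).\tag{4}$$

For $t\in[0,1]$, reveal each $X_Z$ with $Z\ne K$ independently with probability $1-t$. Let $\varphi(t)$ be the entropy of $X_K$ given $G$, the revealed positions and their values. Then $\varphi$ is nondecreasing, and $\varphi(1)=\operatorname{Ent}(X_K\mid G)$.

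Give the $d$-sets independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of label. By symmetry,
$$\operatorname{Ent}(X\mid G)=\binom nd\int_0^1\varphi(t)\,dt.$$
With $\psi(t)=\varphi(t)/p-1-\log\Lambda$, inequality (4) becomes
$$\int_0^1\psi(t)\,dt\ \ge\ -c-o(1)=\int_0^1c\log t\,dt-o(1).\tag{5}$$

*Step 2: a matching pointwise bound.* Let $Y$ indicate that every pair of $K$ is in $G$ and that none is covered by a revealed hyperedge. Put $a_y=\mathbb P(X_K=1,Y=y)$ and $b_y=\mathbb P(Y=y)$. Then
$$\varphi(t)\le\operatorname{Ent}(X_K\mid Y)\le\sum_{y=0,1}a_y\log(eb_y/a_y).$$
Since $a_0\le cpq$, the term $y=0$ is $O(pq\log n)=o(p)$.

If $Y=1$ and $X_K=0$, then unrevealed hyperedges other than $K$ cover $\partial K$. The probability that every pair of $K$ is the trace of one of them is at most $(tq)^c$. All other covers have total probability $o(q^c)$ by Lemma E.1(iii). Since $p=o(q^c)$, we get $b_1\le(t^c+o(1))q^c$. Also $a_1\le p$.

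The function $a\log(eb/a)$ increases in both arguments when $a\le b$. Hence, for some $\varepsilon\to0$ that does not depend on $t$,
$$\psi(t)\le\log(t^c+\varepsilon)+\varepsilon.\tag{6}$$

Fix $\eta\in(0,1)$. Integrate (6) over $[0,1-\eta]$ and subtract the result from (5). Monotonicity and dominated convergence give
$$\eta\,\psi(1)\ge\int_{1-\eta}^1\psi(t)\,dt\ge\int_{1-\eta}^1c\log t\,dt-o(1)\ge\eta\,c\log(1-\eta)-o(1).$$
Since $\eta$ is arbitrary,
$$\operatorname{Ent}(X_K\mid G)\ge p\,(1+\log\Lambda-o(1)).\tag{7}$$

*Step 3: total variation.* Let $P$ be the law of $G$ given $X_K=1$, which is the law of $G\cup\partial K$. Let $w$ be the probability that $K$ is an imaginary clique, and let $Q$ be the law of $G$ given this event. By Lemmas E.1(iii) and E.2, $w=(1+o(1))q^c$, and $Q$ is within $o(1)$ of the law of $(G\oplus\partial K)\cup\partial K$.

Put $\bar Q=(pP+wQ)/(p+w)$. If $K$ is not a clique, then $X_K=0$. Therefore
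$$\begin{aligned}\operatorname{Ent}(X_K\mid G)&=\sum_gpP(g)\log\frac{(p+w)\bar Q(g)}{pP(g)}+\sum_gwQ(g)\log\Big(1+\frac{pP(g)}{wQ(g)}\Big)\\&\le p\log\frac{p+w}{p}-p\,\mathrm{KL}(P\,\|\,\bar Q)+p.\end{aligned}$$
Since $\log\frac{p+w}p=\log\Lambda+o(1)$, comparison with (7) gives $\mathrm{KL}(P\|\bar Q)\to0$. Pinsker's inequality and $p=o(w)$ now give
$$G\cup\partial K\approx(G\oplus\partial K)\cup\partial K.$$
Delete $\partial K$ from both sides. With high probability neither $G$ nor $G\oplus\partial K$ contains a pair of $K$, so the lemma follows. ∎

### B.2 Proof of Lemma 4.4

Fix a set $T$ of $d-2$ further vertices. Let the multiset $\nu$ consist of three copies of $\partial T$ and one copy of every pair joining $T$ to the six vertices. As multisets,
$$\sum_{e\in M}\partial(T\cup e)=M+\nu,\qquad\sum_{e\in M'}\partial(T\cup e)=M'+\nu.$$
Three applications of Lemma 4.3 give $G\oplus(M+\nu)\approx G$, and likewise for $M'$. Adding the same fans to both sides preserves $\approx$, so
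$$G\oplus M\ \approx\ G\oplus(M+M'+\nu)\ \approx\ G\oplus M'.\qquad∎$$

### B.3 Proof of Theorem 4.2

By Remark 2.2, it suffices to treat a single pair $uv$. Choose distinct vertices $x_1,\dots,x_4$ uniformly outside $\{u,v\}$, and put $x_0=u$ and $x_5=v$. Let $e_i=x_{i-1}x_i$, and define
$$\Pi=\{e_1,\dots,e_5\},\qquad M=\{e_1,e_3,e_5\},\qquad M'=\{e_2,e_4,uv\}.$$

Let $\mathcal J$ have $(2,1,2,1,2)$ hyperedges through $e_1,\dots,e_5$ respectively, each with $d-2$ random new vertices of its own. Define $\mathcal J'$ in the same way with multiplicities $(1,2,1,2,1)$.

In both hypergraphs we can assign each hyperedge to one of $x_1,\dots,x_4$ that it contains, with at most two hyperedges per vertex. In path order, the assigned indices are $1,1,2,2,3,3,4,4$ for $\mathcal J$ and $1,1,2,2,3,3,4$ for $\mathcal J'$. Thus a nonempty subfamily with $m$ hyperedges that meets $r$ of these four vertices has $m\le2r$, and
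$$n^{r+(d-2)m}p^m\asymp n^rq^m\ge(nq^2)^r\to\infty.$$
Lemma E.3, with roots $u,v$, gives $G\cup\partial\mathcal J\approx G\approx G\cup\partial\mathcal J'$.

A hyperedge through $e_i$ projects to $e_i$ together with a fan on $e_i$. Collisions among the random vertices have probability $O(1/n)$. Therefore
$$\begin{aligned}G&\approx G\cup\partial\mathcal J\approx\big(G\oplus(\Pi+M)\big)\cup\Pi\\&\approx\big(G\oplus(\Pi+M')\big)\cup\Pi\approx(G\cup\partial\mathcal J')\oplus\{uv\}\approx G\oplus\{uv\}.\end{aligned}$$
The middle step is Lemma 4.4, applied conditionally on $x_1,\dots,x_4$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

We may assume $s_j>0$. Let $B$ be the event that every pair of $K$ is the trace on $K$ of a hyperedge from a layer counted in $s_j$. This event is independent of $\{K\in\mathcal H_j\}$.

By Lemma E.2, $\mathbb P(B)=(1+o(1))s_j^{c_j}$. Moreover, given $B$, the graph is within $o(1)$ of $G\cup\partial K$ with one fan added on each pair of $K$. Condition on the sizes of these fans, and apply Theorem 4.2 to each of the independent saturated layers. This removes the fans.

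Since $p_j\to0$, the law of $G$ given $B\cap\{K\notin\mathcal H_j\}$ is therefore within $o(1)$ of the law of $G\cup\partial K$. The latter is the law of $G$ given $K\in\mathcal H_j$. This proves (3).

Put $x=\mathbb P(K\in\widehat{\mathcal H}\mid K\in\mathcal H_j)$ and $\rho=(1-\varepsilon)s_j^{c_j}/p_j$. The error probability at $K$, divided by $p_j$, is at least
$$1-x+\rho\,(x-\varepsilon)_+\ge(1-\varepsilon)\min\{1,\rho\}.$$
Summing over $K$ completes the proof. ∎

### C.2 Proof of Proposition 5.2

Write $d=d_j$ and $c=c_j$, and fix a $d$-set $K$. For $d\ge3$ and any set of layers of total density $\bar q=n^{-\theta+o(1)}$,
$$\mathbb P\big(\text{their hyperedges not containing }K\text{ cover }\partial K\big)\le(1+o(1))\bar q^{\,c}+o(p_j).\tag{8}$$
If $\theta<2/d$, this follows from Lemma E.1(iii) with $t=d-1$. Otherwise Lemma E.1(i) bounds the probability by $n^{-(d-1)+o(1)}=o(p_j)$.

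*(i)* Output nothing if $q^c>p_j$. Otherwise output all maximal cliques of size $d$. A false positive is imaginary, so (8) bounds its probability.

If $q^c\le p_j$ infinitely often, then $\alpha c\ge d-2+\alpha$, so $\alpha\ge2/(d+1)>1/d$. A hyperedge is missed only if an outside vertex is adjacent to all of it. By Lemma E.1(ii), this has conditional probability at most $n^{1-d\alpha+o(1)}=o(1)$.

*(ii)* Put $d'=d_{j+1}$. Delete every edge that lies in a $d'$-clique of $G$, and output all $d$-cliques that remain. The remaining edges are covered only by layers $1,\dots,j$. So there are no false positives if $d=2$, and (8) applies with $\bar q=q_{\le j}$ if $d\ge3$.

A hyperedge $K$ is missed only if some $d'$-clique $Z$ shares a pair with it. Then $r=|Z\setminus K|$ lies in $[1,d'-2]$. Other hyperedges must cover the pairs of $\partial Z\setminus\partial K$, whose number is
$$r(2d'-r-1)/2\ge r(d'+1)/2.\tag{9}$$
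Lemma E.1(i) applies with some $\gamma>2/(d'+1)$. The conditional probability of missing $K$ is thus at most $\sum_rn^{r-\gamma r(d'+1)/2+o(1)}=o(1)$. As before, we output nothing if the resulting risk bound exceeds $1$. ∎

### C.3 Proofs of Theorem 3.2 and Corollary 3.3

Let $d_j\ge3$ and $\theta=\min_{\ell\le j}\alpha_\ell$. Suppose that
$$\theta c_j\le d_j-2+\alpha_j.\tag{10}$$
Then $\theta<2/d_j$, so every layer $\ell<j$ with $\alpha_\ell=\theta$ is saturated. If $\alpha_j=\theta$, then (10) says $\alpha_j\le2/(d_j+1)$. In that case layer $j$ is also saturated, provided that (10) is strict or $\alpha_j\ne2/(d_j+1)$.

*Proof of Corollary 3.3.* Here $\theta=\alpha$ and (10) is strict. Hence $s_j=n^{-\alpha+o(1)}$ and $s_j^{c_j}/p_j\to\infty$. Apply Proposition 5.1. ∎

*Proof of Theorem 3.2.* Proposition 5.1 gives the lower bound. For the upper bound, first let $d_j\ge3$. Under (c) we have $s_j=(1-o(1))q$, and Proposition 5.2(i) applies. Under (a) or (b), Proposition 5.2 gives $R_j\le\min\{1,q_{\le j}^{c_j}/p_j\}+o(1)$. If (10) fails, this is $o(1)$. If (10) holds, the observation above gives $s_j\ge(1-o(1))q_{\le j}$, which suffices.

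Now let $d_j=2$, so that $j=1$ and $p_1=q_1$. Case (a) is trivial, and case (b) is Proposition 5.2(ii). In case (c), reporting all edges has risk at most $(q-q_1)/p_1$, and $q-q_1=s_1+o(s_1+p_1)$. Use the better of this and the empty estimator. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

Suppose first that layer $k$ is saturated, so that $s_k^{c_k}/p_k\to\infty$. The size $|\mathcal H_k|$ is concentrated. We may therefore replace any output larger than $2\mathbb E|\mathcal H_k|$ by the empty family, at a cost of $o(1)$ in the success probability. Summing (3) over $K$ then gives $\mathbb E|\widehat{\mathcal H}\cap\mathcal H_k|=o(\mathbb E|\mathcal H_k|)$. By Markov's inequality, the success probability is $o(1)$.

Now let $\ell<k$ be as in the statement. Take a $(D-1)$-set $T$ and two further vertices $y_0,y_1$. Let $\mathcal J$ consist of $T\cup\{y_0\}$ and, for each $x\in T$, a $d_\ell$-set through $xy_1$ whose other vertices are new.

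Consider a subfamily with $r$ of the smaller sets. The quantity in Lemma E.3, with no roots, has exponent

- $1+r(1-\alpha_\ell)$ if the subfamily omits the $D$-set;
- $2-\beta$ if it is the $D$-set alone;
- $3-\beta-r\alpha_\ell$ otherwise.

All three are positive, so Lemma E.3 applies to $\mathcal J$.

Fix $m$, and choose $m$ independent random placements $(T^i,y^i_0,y^i_1)$. For $\sigma\in\{0,1\}^m$, obtain $\mathcal H^\sigma$ from $\mathcal H$ by adding a copy of $\mathcal J$ at each placement, with the roles of $y^i_0$ and $y^i_1$ exchanged when $\sigma_i=1$. Then $\mathcal H^\sigma\approx\mathcal H$. So an estimator with success probability $\pi$ succeeds on $\mathcal H^\sigma$ with probability $\pi+o(1)$.

Up to collisions, $\partial\mathcal H^\sigma$ is the union of $G$, a bounded number of $d_\ell$-fans, and
$$\Gamma=\bigcup_i\Big(\partial(T^i\cup\{y_0^i\})\cup\partial(T^i\cup\{y_1^i\})\Big).$$
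Condition on the placements and on all layers other than $\ell$. Theorem 4.2 removes the fans, and we obtain
$$\mathbb P\Big(\widehat{\mathcal H}(G\cup\Gamma)=\mathcal H_k\cup\big\{T^i\cup\{y^i_{\sigma_i}\}:i\le m\big\}\Big)=\pi+o(1).$$
The graph $G\cup\Gamma$ does not depend on $\sigma$, while the $2^m$ target families are distinct with high probability. Thus $\pi\le2^{-m}+o(1)$ for every fixed $m$. ∎

### D.2 Proof of Lemma 6.2

Put $F=\partial\mathcal A\triangle\partial\mathcal B$, $\kappa_0=\frac{3-\beta}{2(D-1)}$ and $\tau=\frac{2-\beta}{2D}$. The hypotheses give
$$\tau<\tfrac17,\qquad\tfrac32\tau<\kappa_0\le2\tau,\qquad\tfrac12-\tau+(D-1)(\kappa_0-\tau)=1.$$
Here $\kappa_0\le2\tau$ is equivalent to $\beta(D-2)\le D-4$.

Give each set charge $(D-2+\beta)/2=D(\frac12-\tau)$, and give each pair of $F$ charge $\kappa_0$. We redistribute the charge so that every vertex gets at least $1$.

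Let $m(x)$ be the number of sets containing $x$. If $m(x)=1$, then $x$ has degree $D-1$ in $F$. Suppose $m(x)=2$, with sets $K,K'$. If they belong to the same family, the degree is at least $D$. Otherwise it is $2|K\setminus K'|$. Call $x$ *tight* if $m(x)=2$ and its degree is $2$. Call a pair of $F$ *bad* if both of its ends are tight.

Let $xy$ be bad, say $xy\subset K\in\mathcal A$. The set of $\mathcal B$ that contains $x$ omits $y$, so it contains $K\setminus\{y\}$. Likewise, the set of $\mathcal B$ that contains $y$ omits $x$ and contains $K\setminus\{x\}$. Hence the other $D-2\ge4$ vertices of $K$ have $m\ge3$. In particular, $K$ contains no other bad pair.

Redistribute as follows.

1. Each set gives $\frac12-\tau$ to each of its vertices.
2. Each bad pair takes $\tau/8$ from each of four other vertices of its set.
3. Each pair of $F$ gives $\tau$ to each tight end and $\kappa_0-\tau$ to each other end.

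No pair gives more than it has, since $2(\kappa_0-\tau)\le\kappa_0$ and $2\tau<\kappa_0+\tau/2$. The final charges are:

- if $m(x)=1$, exactly $\frac12-\tau+(D-1)(\kappa_0-\tau)=1$;
- if $x$ is tight, exactly $1-2\tau+2\tau=1$;
- if $m(x)=2$ and $x$ is not tight, at least $1-2\tau+4(\kappa_0-\tau)>1$;
- if $m(x)\ge3$, at least $3(\frac12-\frac98\tau)>\frac{57}{56}$.

If $F\ne\emptyset$, the claimed inequality is strict because $\kappa>\kappa_0$. If $F=\emptyset$, it is strict because every vertex has $m\ge3$. ∎

### D.3 Proof of Theorem 3.4

The assumption on the sizes says that $2/(d_{k-1}+1)\ge3/(D-1)$. It implies $D\ge6$ and $d_{k-1}\le D-2$.

If $(D-1)\alpha'+\beta<3$, then a layer attaining $\alpha'$ is saturated. So Proposition 6.1 gives both negative statements.

Now assume (2), and put $a_0=(3-\beta)/(D-1)$. Then $\alpha'>a_0>2/(D-1)$.

**Case 1: $\beta>1/2$.** Then $\beta>a_0$, so $\alpha>a_0$. Output all $D$-cliques. By Lemma E.1(i), the expected number of $D$-sets covered by traces of size at most $D-2$ is $o(1)$, because $\gamma(\alpha,D-2)>2/(D-1)$.

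Any other imaginary $D$-clique has a trace of size $D-1$, which must come from layer $k$. The star at its remaining vertex is covered by different hyperedges. By Lemma E.1(ii), the expected number of such cliques is at most $n^{3-\beta-(D-1)\alpha+o(1)}=o(1)$.

**Case 2: $\beta\le1/2$.** By Lemma E.1(i), $\gamma(\alpha',d_{k-1})>a_0$. Also,
$$\frac{a_0}2<\frac{3D+1}{2(D-1)(D+1)}\le\frac2{D+1}<\gamma(\beta,D).$$
So we can choose $a$ with $a_0<a<\min\{\gamma(\alpha',d_{k-1}),\,2\gamma(\beta,D)\}$. Put $b=D-2+\beta$. Output a family $\widehat{\mathcal H}$ of $D$-cliques of $G$ that minimizes
$$b\,|\widehat{\mathcal H}|+a\,|G\setminus\partial\widehat{\mathcal H}|.$$
Call two $D$-cliques adjacent if they share an edge. The minimization splits over the connected components of this relation.

*The components are bounded.* We follow Bresler et al. (2024). Let $\gamma=\gamma(\alpha,D)>2/(D+1)$. Explore a component by repeatedly adding a clique that shares an edge with the current union and contributes a new edge. As in (9), a step with $r\le D-2$ new vertices adds at least $\max\{1,r(D+1)/2\}$ edges.

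Hence the number of vertices minus $\gamma$ times the number of edges drops by a positive constant at each step. It becomes negative after a bounded number of steps. Only finitely many graphs arise in that many steps, and by Lemma E.1(i), with high probability none of them occurs in $G$.

So with high probability all components have boundedly many vertices, and the minimization takes polynomial time. The estimator aborts otherwise.

*No component contains an error.* Suppose that $\widehat{\mathcal H}$ and $\mathcal H_k$ differ in a component. Within it, put $\mathcal A=\mathcal H_k\setminus\widehat{\mathcal H}$ and $\mathcal B=\widehat{\mathcal H}\setminus\mathcal H_k$. Partition $\partial\mathcal A\triangle\partial\mathcal B$ into
$$N=\partial\mathcal B\setminus\partial\mathcal H_k,\qquad N'=\partial\mathcal A\setminus\partial\widehat{\mathcal H},\qquad\text{and the remainder }S.$$
The pairs of $N$ are covered by the smaller layers, and the pairs of $S$ are covered by $\mathcal H_k\setminus\mathcal A$. Optimality gives $b|\mathcal B|+a|N'|\le b|\mathcal A|+a|N|$. Therefore
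$$E:=b|\mathcal A|+a|N|+\frac a2|S|\ \ge\ \frac b2\big(|\mathcal A|+|\mathcal B|\big)+\frac a2|\partial\mathcal A\triangle\partial\mathcal B|\ >\ v,$$
where $v$ is the number of vertices spanned and the last step is Lemma 6.2.

For a fixed configuration $(\mathcal A,\mathcal B,N,N',S)$, the event $\mathcal A\subset\mathcal H_k$ and the two covering events are independent. By Lemma E.1(i) and the choice of $a$, they all occur with probability at most $n^{-E+o(1)}$. There are finitely many configuration types, each with at most $n^v$ placements. A union bound over those with $E>v$ completes the proof. ∎

## E Useful lemmas

The first lemma is a version of the covering estimates of Bresler et al. (2024) and Morgan and Guo (2026, Section 5).

**Lemma E.1.** *Fix a finite set $W$, a graph $\Gamma\subset\partial W$, an integer $t\ge2$, and a set of layers of total density $\bar q=n^{-\theta+o(1)}$. Consider their hyperedges whose traces on $W$ have size at most $t$. Let $\mathcal E$ be the event that these cover $\Gamma$.*

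*(i) $\mathbb P(\mathcal E)\le n^{-\gamma(\theta,t)|\Gamma|+o(1)}$, where*
$$\gamma(\theta,t)=\min_{2\le r\le t}\frac{r-2+\theta}{\binom r2}.$$
*Moreover, $\gamma(\theta,t)\ge\min\{\theta,\frac2{t+1}\}$, and $\gamma(\theta,t)>\frac2{t+1}$ if $\theta>\frac2{t+1}$.*

*(ii) If $\Gamma$ is a star, then $\mathbb P(\mathcal E)\le n^{-\theta|\Gamma|+o(1)}$.*

*(iii) If $\theta<\frac2{t+1}$, the probability that $\mathcal E$ occurs and one of these traces has size at least $3$ is $o(\bar q^{\,|\Gamma|})$.*

*Proof.* A given $r$-subset of $W$ with $r\ge2$ is a trace with probability $O(\bar q\,n^{2-r})$. These events are independent for distinct subsets. There are boundedly many families of subsets, so it suffices to bound the product for each family that covers $\Gamma$.

For (i), an $r$-set covers at most $\binom r2$ pairs, and its exponent is $r-2+\theta\ge\gamma(\theta,t)\binom r2$. The ratio $(r-2+\theta)/\binom r2$ is a weighted average of $\theta$ and $2/(r+1)$, with positive weight on $\theta$. This gives the bounds on $\gamma$.

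For (ii), an $r$-set covers at most $r-1$ edges of a star, and $r-2+\theta\ge(r-1)\theta$.

For (iii), note that
$$\bar q\,n^{2-r}=\bar q^{\binom r2}\big(n\bar q^{(r+1)/2}\big)^{-(r-2)},$$
which is $o(\bar q^{\binom r2})$ for $3\le r\le t$. ∎

**Lemma E.2.** *Fix a finite set $K$ and a set of layers of total density $\bar q$. Let $B$ be the event that every pair of $K$ is the trace on $K$ of a hyperedge from these layers. Then $\mathbb P(B)=(1+o(1))\bar q^{\,|\partial K|}$. The law of $G$ given $B$ is within $o(1)$ of the law of $G\cup\partial K$ with an independent fan added on each pair of $K$, where each fan has size $d_\ell$ with probability $q_\ell/\bar q$.*

*Proof.* For each pair $e$ of $K$, consider the candidate hyperedges with trace $e$. These classes are disjoint, and the probabilities in each class sum to $(1+o(1))\bar q\to0$. This gives $\mathbb P(B)$.

Without conditioning, no candidate is present, with high probability. Given $B$, with high probability each class contains exactly one present hyperedge. It is chosen with probability proportional to $p_\ell/(1-p_\ell)$, where $\ell$ is its layer. All other indicators are independent of $B$. Finally, a uniformly random $d_\ell$-set through $e$ has trace $e$ with probability $1-O(1/n)$. ∎

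**Lemma E.3.** *Let $\mathcal J$ be a fixed hypergraph with sizes among $d_1,\dots,d_k$. Place some of its vertices, the roots, at fixed positions, and place the others by a uniformly random injection $f$ into the remaining vertices. Write $p_Z$ for the inclusion probability of a set $Z$. Suppose that every nonempty $\mathcal I\subset\mathcal J$, spanning $v(\mathcal I)$ non-root vertices, satisfies*
$$n^{v(\mathcal I)}\prod_{Z\in\mathcal I}p_Z\to\infty.$$
*Then $\mathcal H\cup f(\mathcal J)\approx\mathcal H$.*

*Proof.* This is the standard second moment argument. The likelihood ratio is
$$L=\mathbb E_f\Big[\mathbf 1\{f(\mathcal J)\subset\mathcal H\}\Big]\prod_{Z\in\mathcal J}p_Z^{-1}.$$
Let $f'$ be an independent copy of $f$. For each $\mathcal I$, the event $f(\mathcal I)\subset f'(\mathcal J)$ has probability $O(n^{-v(\mathcal I)})$. Therefore
$$\mathbb EL^2=\mathbb E_{f,f'}\prod_{Z\in f(\mathcal J)\cap f'(\mathcal J)}p_Z^{-1}\le1+\sum_{\mathcal I\ne\emptyset}O\Big(n^{-v(\mathcal I)}\prod_{Z\in\mathcal I}p_Z^{-1}\Big)=1+o(1).$$
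Since $\mathbb EL=1$, we conclude that $\mathbb E|L-1|\to0$. ∎
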